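\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\M}{\mathcal{M}}\newcommand{\K}{\mathcal{K}}
\newcommand{\qA}{{\bf A}}\newcommand{\qB}{{\bf B}}\newcommand{\qC}{{\bf C}}
\newcommand{\qE}{{\bf E}}\newcommand{\qF}{{\bf F}}\newcommand{\qN}{{\bf N}}
\newcommand{\qP}{{\bf P}}\newcommand{\qQ}{{\bf Q}}\newcommand{\qS}{{\bf S}}
\newcommand{\qT}{{\bf T}}\newcommand{\qU}{{\bf U}}\newcommand{\qV}{{\bf V}}
\newcommand{\qW}{{\bf W}}\newcommand{\qX}{{\bf X}}\newcommand{\qY}{{\bf Y}}
\newcommand{\qZ}{{\bf Z}}
\newcommand{\qi}{{\bf i}}\newcommand{\qj}{{\bf j}}\newcommand{\qk}{{\bf k}}

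\title{Sharp Global Bounds and Generic Linear Convergence for\\ Low Rank Pure Quaternion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image can be stored as a pure quaternion matrix. Song, Ding and Ng approximate it by a pure quaternion matrix of rank $r$ using alternating projections. Their guarantees require the image to lie in an unspecified neighborhood of a non-tangential intersection point. This paper gives guarantees for the same algorithm that hold for every input $\qA$. The $k$-th iterate is within $6\|\qA\|_{\rm F}/\sqrt k$ of its limit. The distance from the limit to an optimal solution is at most $8\sqrt\kappa$ times the optimal error, where $\kappa$ is a condition number of the rank-$r$ truncation of $\qA$. Explicit examples show that both bounds are sharp up to absolute constants. When $4r$ does not exceed the matrix dimensions, convergence is moreover linear for almost every input whose limit has rank $r$. This covers almost all of an explicit neighborhood of the whole rank-$r$ intersection, singular points included. For $r=1$ no condition on the limit is needed.
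\end{abstract}

\section{Introduction}

Placing the three channels of a color image in the three imaginary parts gives a pure quaternion matrix $\qA=A_1\qi+A_2\qj+A_3\qk$. Truncating its quaternion singular value decomposition (QSVD) lowers the rank but creates a real part. Deleting that real part usually raises the rank again. Song, Ding and Ng \cite{SDN} therefore studied the problem
\begin{equation}\label{pmain}
\min\ \|\qA-\qX\|\qquad\text{s.t.}\quad \rank(\qX)\le r,\quad \re(\qX)=0,
\end{equation}
and proposed to repeat the two operations in turn. Here $\|\cdot\|$ is the Frobenius norm, and we allow rank below $r$ so that a solution $\pi(\qA)$ always exists.

Their main result \cite[Theorem 3.1]{SDN} is local. Let $\qB$ be a non-tangential intersection point of the rank-$r$ manifold and the space of pure matrices, and let $\epsilon>0$. If $\qA$ is close enough to $\qB$, then the iterates $\qX_k$ converge linearly to a feasible $\qX_\infty$, and $\|\qX_\infty-\pi(\qA)\|\le\epsilon\|\qA-\pi(\qA)\|$. As they point out, the size of the neighborhood is unknown.

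A 2-by-2 matrix shows that these conclusions can fail. Take $r=1$ and
\[
\qA=\begin{pmatrix}\qi&t\qk\\ t\qj&0\end{pmatrix},\qquad 0<t\le\tfrac12 .
\]
As $t\to0$, this matrix approaches the rank-one pure matrix $\diag(\qi,0)$. Yet for every such $t$, the error $\|\qX_k-\qX_\infty\|$ has exact order $k^{-1/2}$, and $\|\qX_\infty-\pi(\qA)\|\ge(\sqrt2-1)\|\qA-\pi(\qA)\|$; see Section \ref{sec:ex}. We determine how slow and how inaccurate the algorithm can be, and show that slow convergence of this kind is exceptional.

\subsection{The Contribution}

Alternating projections for structured low-rank approximation go back to Cadzow \cite{Cad}. Local linear convergence on manifolds was proved by Lewis and Malick \cite{LM} under transversality, and by Andersson and Carlsson \cite{AC} under non-tangentiality. Later work treats tangent-space steps \cite{SN}, quasioptimal projections \cite{Bud}, and second-order properties of the limit \cite{CHH}. These results are local and assume a regular intersection.

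A second line of work uses the \L ojasiewicz inequality and allows tangency \cite{NR}. In particular, Noll \cite[Section 13]{Noll} showed that bounded Cadzow sequences with an affine structure set converge from any starting point; see also \cite{KPP} for rank-one Hankel matrices. The existence of the limit for \eqref{pmain} is therefore known. That argument leaves the exponent and the constant in the rate undetermined, and gives no approximation factor.

Write $d=\|\qA-\pi(\qA)\|$, let $\qA_r$ be the truncated QSVD of $\qA$, and put $\kappa=\|\qA_r\|/\sigma_r(\qA)$. Theorem \ref{main} shows, for every $m\times n$ pure matrix of rank above $r$, that
\[
\|\qX_k-\qX_\infty\|\le\frac{6\|\qA_r\|}{\sqrt k},\qquad
\|\qX_\infty-\pi(\qA)\|\le\min\big\{8\sqrt\kappa\,d,\ 5\sqrt{\|\qA\|\,d}\big\}.
\]
Only the numerical constants can be improved. The theorem also gives a test on $\qA$ which ensures that the limit has rank exactly $r$. Finally, if $4r\le\min\{m,n\}$, the inputs that converge to a rank-$r$ limit without doing so linearly form a null set. No non-tangentiality is assumed anywhere. Close to a non-tangential point, the local theorem still gives the better factor $\epsilon$.

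The main new tool is a cubic inequality for the real part of a quaternion matrix, Lemma \ref{cubic}. We pass from it to a length bound by the usual \L ojasiewicz argument \cite{AMA,NR}. The proof of generic linear convergence adapts the ravine coordinates of \cite{DDJ} and the idea of saddle avoidance \cite{LSJR} after a blow-up \cite{AHW}. It also uses the scaling symmetry familiar from matrix factorization. For that problem, Josz and Ouyang \cite{JO} computed \L ojasiewicz exponents through symmetry, and proved linear convergence of gradient descent for almost every initialization of a special form.

Section \ref{sec:pre} collects facts on quaternion matrices and manifolds. Section \ref{sec:main} states the main theorem and proves the global bounds. Section \ref{sec:init} treats generic initial points, Section \ref{sec:ex} proves sharpness, and Section \ref{sec:con} concludes. Two auxiliary lemmas are proved in the Appendix.

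\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Quaternion Matrices}

Boldface letters denote quaternion matrices, and $\qi^2=\qj^2=\qk^2=\qi\qj\qk=-1$. We give $\mathbb H^{m\times n}$ the real inner product $\langle\qX,\qY\rangle=\re\operatorname{tr}(\qX^*\qY)$. The singular values \cite{Zhang} are $\sigma_1\ge\sigma_2\ge\cdots$, and their sum is the nuclear norm $\|\cdot\|_*$.

Fix $1\le r<\min\{m,n\}$. Let $\M_r$ be the set of matrices of rank $r$, and let $\M_*$ be the space of pure matrices. The nearest matrices of rank at most $r$ to $\qX$ are its rank-$r$ QSVD truncations, and $\pi_1(\qX)$ denotes any of them. The orthogonal projection onto $\M_*$ is $\pi_2(\qX)=\qX-\re(\qX)$.

The real representation of a quaternion matrix repeats each singular value four times. Hence the inequalities of Weyl and Mirsky \cite{Mir} carry over:
\begin{equation}\label{mirsky}
|\sigma_i(\qX)-\sigma_i(\qY)|\le\|\qX-\qY\|,\qquad
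\sum_i|\sigma_i(\qX)-\sigma_i(\qY)|\le\|\qX-\qY\|_* .
\end{equation}
Since $4\re(\qX)=\qX-\qi\qX\qi-\qj\qX\qj-\qk\qX\qk$, we also have
\begin{equation}\label{recontr}
\|\re(\qX)\|_*\le\|\qX\|_* .
\end{equation}

\begin{lemma}\label{cubic}
Let $\qY=\qU\Sigma\qV^*$, where $\qU,\qV$ have $r$ orthonormal columns and $\Sigma$ is real and diagonal. Then $R=\re(\qY)$ has rank at most $4r$, and
\[
\|R\|^3\le2\,\|\qY\|\,\|\qU^*R\|\,\|R\qV\| .
\]
\end{lemma}

\begin{proof}
Write $\qU=U_0+U_1\qi+U_2\qj+U_3\qk$ and $\hat U=[U_0,U_1,U_2,U_3]$. Define $\hat V$ in the same way, and let $\hat\Sigma=\diag(\Sigma,\Sigma,\Sigma,\Sigma)$. Then $R=\hat U\hat\Sigma\hat V^T$. This gives the rank bound and the identity
\[
RR^TR=(R\hat V)\,\hat\Sigma\,(\hat U^TR).
\]
Horn's product inequality \cite[Section 3.3]{HJ} gives $\sum_i\sigma_i(B_1B_2B_3)^p\le\sum_i\prod_{j=1}^3\sigma_i(B_j)^p$ for all $p>0$. Taking $p=2/3$ and applying H\"older's inequality, we get
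\[
\|R\|^2=\sum_i\sigma_i(RR^TR)^{2/3}\le\big(\|R\hat V\|\,\|\hat\Sigma\|\,\|\hat U^TR\|\big)^{2/3}.
\]
Because $R$ is real, $\|R\hat V\|=\|R\qV\|$ and $\|\hat U^TR\|=\|\qU^*R\|$. Finally, $\|\hat\Sigma\|=2\|\qY\|$.
\end{proof}

We also need a standard curvature estimate.

\begin{lemma}\label{reach}
Let $\qY=\pi_1(\qX)$, $\qN=\qX-\qY$ and $\rank(\qZ)\le r$. Then
\[
2\sigma_r(\qX)\langle\qN,\qZ\rangle\le\|\qN\|\,\|\qY-\qZ\|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\qN\ne0$ and put $\tau=\sigma_r(\qX)/\|\qN\|$. Then $\qY$ is a rank-$r$ truncation of $\qY+\tau\qN$, so $\|\qY+\tau\qN-\qZ\|^2\ge\|\tau\qN\|^2$. Expand this and use $\langle\qN,\qY\rangle=0$.
\end{proof}

\subsection{Manifolds}

The set $\M_r$ is an analytic manifold. Its tangent space at $\qY=\qU\Sigma\qV^*$ is
\[
\mathcal T(\qY)=\{\qE:(I-\qU\qU^*)\qE(I-\qV\qV^*)=0\}.
\]
On the open set $\mathcal G=\{\qX:\sigma_r(\qX)>\sigma_{r+1}(\qX)\}$, the map $\pi_1$ is single valued and analytic. Its derivative at $\qX$ has range $\mathcal T(\qY)$ and kernel $\mathcal T(\qY)^\perp$, where $\qY=\pi_1(\qX)$. Indeed, varying the unitary factors and the leading block of a full QSVD produces every tangent direction, while small normal perturbations leave $\pi_1$ unchanged.

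Throughout, ``almost every'' refers to Lebesgue measure. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{generic}
Let $4r\le\min\{m,n\}$. For almost every $\qA\in\M_*$ and all $k\ge0$, the matrix $(\pi_2\pi_1)^k(\qA)$ lies in $\mathcal G$, and $\pi_1(\pi_2\pi_1)^k$ is a submersion from a neighborhood of $\qA$ in $\M_*$ to $\M_r$.
\end{lemma}

\begin{lemma}\label{loj}
Let $G$ be a real polynomial. Every bounded sequence satisfying $w_{k+1}=w_k-k^{-1}\nabla G(w_k)+O(k^{-3/2})$ converges to a critical point of $G$.
\end{lemma}

\section{Alternating Projections from an Arbitrary Matrix}\label{sec:main}

Given $\qA\in\M_*$, the algorithm of \cite{SDN} is
\begin{equation}\label{alg}
\qX_0=\qA,\qquad \qY_k=\pi_1(\qX_k),\qquad \qX_{k+1}=\pi_2(\qY_k).
\end{equation}
Ties in $\pi_1$ may be broken in any way. We assume $\rank(\qA)>r$, since otherwise the sequence is constant and optimal. Denote
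\[
\qN_k=\qX_k-\qY_k,\quad R_k=\re(\qY_k),\quad \nu_k=\|\qN_k\|,\quad \rho_k=\|R_k\|,\quad a=\|\qY_0\|.
\]
Then $R_k=-\re(\qN_k)$ and $\qX_{k+1}=\qY_k-R_k=\qX_k-\pi_2(\qN_k)$. Neither projection increases the norm. Thus
\begin{equation}\label{basic}
\rho_k\le\|\qY_k\|\le a,\qquad \rho_k\le\nu_k,\qquad \|\qX_{k+1}-\qX_k\|^2=\nu_k^2-\rho_k^2 .
\end{equation}

\begin{lemma}\label{length}
The sequence $\qX_k$ converges to a pure matrix $\qX_\infty$ of rank at most $r$. For all $k\ge0$,
\[
\nu_{k+1}\le\rho_k\le\frac{4a}{k+4},\qquad
\|\qX_{k+1}-\qX_\infty\|\le\sqrt{8a\rho_k},\qquad
\|\qY_k-\qX_\infty\|\le3\sqrt{a\rho_k}.
\]
\end{lemma}

\begin{proof}
Write $\qY_k=\qU\Sigma\qV^*$. The matrix $\qU\qU^*\qX_{k+1}$ has rank at most $r$, so
\[
\nu_{k+1}^2\le\|(I-\qU\qU^*)R_k\|^2=\rho_k^2-\|\qU^*R_k\|^2 .
\]
Likewise $\nu_{k+1}^2\le\rho_k^2-\|R_k\qV\|^2$. Lemma \ref{cubic} now gives
\begin{equation}\label{descent}
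\rho_{k+1}^2\le\nu_{k+1}^2\le\rho_k^2-\frac{\rho_k^3}{2a}.
\end{equation}
If $\rho_k=0$, all later iterates equal $\qY_k$. Otherwise \eqref{descent} implies $\rho_{k+1}\le\big(\rho_k^{-1}+(4a)^{-1}\big)^{-1}$. Since $\rho_0\le a$, induction gives the bound on $\rho_k$.

Let $\ell=\|\qX_{k+2}-\qX_{k+1}\|$. By \eqref{basic} and \eqref{descent},
\[
\frac{2\ell\rho_k^{3/2}}{\sqrt{2a}}\le\ell^2+\frac{\rho_k^3}{2a}\le\rho_k^2-\rho_{k+1}^2\le4\rho_k^{3/2}\big(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\big).
\]
Hence $\ell\le\sqrt{8a}\,(\sqrt{\rho_k}-\sqrt{\rho_{k+1}})$, which also holds if $\rho_k=0$. Summation proves convergence and the second estimate. The limit has rank at most $r$ because $\nu_k\to0$. Finally,
$\|\qY_k-\qX_\infty\|^2=\rho_k^2+\|\qX_{k+1}-\qX_\infty\|^2\le9a\rho_k$.
\end{proof}

We can now state the main theorem. Convergence is called \emph{linear} if $\|\qX_k-\qX_\infty\|=O(c^k)$ for some $c<1$, which may depend on $\qA$.

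\begin{theorem}\label{main}
Let $\qA$ be any $m\times n$ pure quaternion matrix of rank above $r$, and let $\pi(\qA)$ be any solution of \eqref{pmain}. Put $d=\|\qA-\pi(\qA)\|$, $a=\|\pi_1(\qA)\|$ and $\kappa=a/\sigma_r(\qA)$. Every sequence \eqref{alg} has the following properties.
\begin{enumerate}[(1)]
\item It converges to a pure matrix $\qX_\infty$ of rank at most $r$, and
\[
\sum_{i\le r}|\sigma_i(\qX_\infty)-\sigma_i(\qA)|\le\|\re(\pi_1(\qA))\|_*\le\sum_{i>r}\sigma_i(\qA).
\]
In particular, $\qX_\infty\in\M_r\cap\M_*$ whenever
\begin{equation}\label{test}
\|\re(\pi_1(\qA))\|_*<\sigma_r(\qA).
\end{equation}
\item $\|\qX_\infty-\pi(\qA)\|\le\min\big\{8\sqrt\kappa\,d,\ 5\sqrt{\|\qA\|\,d}\big\}$.
\item $\|\qX_k-\qX_\infty\|\le6a/\sqrt k$ and $\|\re(\qY_k)\|\le4a/k$ for all $k\ge1$.
\item Suppose $4r\le\min\{m,n\}$. For $\qA$ outside a null subset of $\M_*$, convergence is linear if $\rank(\qX_\infty)=r$ or if $r=1$. In particular, it is linear for almost every $\qA$ satisfying \eqref{test}.
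\end{enumerate}
\end{theorem}

Condition \eqref{test} holds on the open set where $\sigma_r(\qA)>\sum_{i>r}\sigma_i(\qA)$, and this set contains all of $\M_r\cap\M_*$. For $r=1$ we have $\kappa=1$, so (2) gives a constant factor for every input.

\begin{proof}[Proof of (1)--(3)]
First, convergence and (3) follow from Lemma \ref{length}, since $8a\rho_{k-1}\le32a^2/k$.

Second, apply \eqref{mirsky} to $\qX_{k+1}$ and $\qY_k$, and then apply \eqref{recontr} to $\qN_{k+1}$:
\begin{equation}\label{telescope}
\sum_{i\le r}|\sigma_i(\qX_{k+1})-\sigma_i(\qX_k)|\le\|R_k\|_*-\|\qN_{k+1}\|_*\le\|R_k\|_*-\|R_{k+1}\|_* .
\end{equation}
Summing over $k$ and using $\|R_0\|_*\le\|\qN_0\|_*$ proves (1).

Third, put $\qZ=\pi(\qA)$, $\sigma=\sigma_r(\qA)$, $e_k=\|\qX_k-\qZ\|$ and $y_k=\|\qY_k-\qZ\|$. Since $\qZ$ is feasible, $\nu_k\le e_k$ and $e_{k+1}\le y_k$. By Lemma \ref{length},
\begin{equation}\label{switch}
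\|\qX_\infty-\qZ\|\le y_k+3\sqrt{a\nu_k}\qquad\text{for every }k .
\end{equation}
For $k=0$ the right side is at most $2d+3\sqrt{ad}$. This is at most $5\sqrt{\|\qA\|d}$, because $a,d\le\|\qA\|$. If $d>\sigma/4$, it is also at most $2d+6\sqrt\kappa\,d\le8\sqrt\kappa\,d$.

Now let $d\le\sigma/4$. If $y_k\le e_k$ for all $k$, then $e_k$ is nonincreasing and $\|\qX_\infty-\qZ\|\le d$. Otherwise, take the first $k$ with $y_k>e_k$. Then $\nu_k\le e_k\le d$, and $\sigma_r(\qX_k)\ge\sigma-2d\ge\sigma/2$ by \eqref{mirsky}. Lemma \ref{reach} gives
\[
e_k^2=y_k^2+\nu_k^2-2\langle\qN_k,\qZ\rangle\ge y_k^2+\nu_k^2-\frac{2\nu_ky_k^2}{\sigma}.
\]
As $\nu_k\le\sigma/4$, this implies $y_k^2\le2d^2$. As $y_k>e_k$, it also implies $\nu_k<2y_k^2/\sigma\le4d^2/\sigma$. So \eqref{switch} yields $\|\qX_\infty-\qZ\|\le\sqrt2\,d+6\sqrt\kappa\,d\le8\sqrt\kappa\,d$.
\end{proof}

\section{Generic Initialization of the Algorithm}\label{sec:init}

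This section proves part (4). We show that a slowly converging sequence approaches its limit along a fixed direction, and that this direction is unstable.

Fix a sequence \eqref{alg} whose limit $\qZ=\qU\Sigma\qV^*$ has rank $r$. Denote $\qP=I-\qU\qU^*$, $\qQ=I-\qV\qV^*$ and $\qZ^\dagger=\qV\Sigma^{-1}\qU^*$. On a neighborhood of $\qZ$ in $\M_*$, the function $f(\qX)=\frac12\|\qX-\pi_1(\qX)\|^2$ is analytic, and
\[
\pi_2\pi_1(\qX)=\qX-\nabla f(\qX).
\]
Its Hessian $\Lambda$ at $\qZ$ satisfies $\langle\qE,\Lambda\qE\rangle=\|\qP\qE\qQ\|^2$. Thus $0\preceq\Lambda\preceq I$, and its kernel is $\K=\M_*\cap\mathcal T(\qZ)$. Let $\mathcal S$ be the orthogonal complement of $\K$ in $\M_*$. Fix $\theta<1$ strictly larger than the operator norm of $I-\Lambda$ on $\mathcal S$.

By the implicit function theorem, for small $\qC\in\K$ the function $\qS\mapsto f(\qZ+\qC+\qS)$ has a unique minimizer $\phi(\qC)$ near $0$ in $\mathcal S$. The map $\phi$ is analytic, and $\phi(\qC)=O(\|\qC\|^2)$. Put $g(\qC)=f(\qZ+\qC+\phi(\qC))$.

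\begin{lemma}\label{quartic}
We have $g(\qC)=h(\qC)+O(\|\qC\|^5)$, where $h$ is a homogeneous quartic on $\K$, possibly zero. If $\qW\ne0$ and $\nabla h(\qW)=\qW/2$, then $-1/2$ is an eigenvalue of $\nabla^2h(\qW)$.
\end{lemma}

\begin{proof}
Take $\qC\in\K$ and $\qS\in\mathcal S$ in bounded sets. Write $\qZ+\tau\qC+\tau^2\qS$ in unitary bases extending $\qU$ and $\qV$, and eliminate the off-diagonal blocks using the leading block $\Sigma+O(\tau)$. The elimination matrices are $I+O(\tau)$, so they change each singular value by a factor $1+O(\tau)$. The Schur complement represents $\tau^2\qP(\qS-\qC\qZ^\dagger\qC)\qQ+O(\tau^3)$. Therefore
\[
f(\qZ+\tau\qC+\tau^2\qS)=\tfrac12\tau^4\|\qP(\qS-\qC\qZ^\dagger\qC)\qQ\|^2+O(\tau^5).
\]
Minimizing over $\qS$ gives the expansion of $g$, with $2h(\qC)$ equal to the squared distance from $\qP\qC\qZ^\dagger\qC\qQ$ to the real subspace $\qP\M_*\qQ$.

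Let $\Pi$ and $\Pi'$ be the real orthogonal projectors onto $\{x\in\R^m:\qU^*x=0\}$ and $\{y\in\R^n:\qV^*y=0\}$. Then $\Pi\qP=\qP\Pi=\Pi$ and $\Pi'\qQ=\qQ\Pi'=\Pi'$. A matrix $\qE=\qP\qE\qQ$ is orthogonal to $\qP\M_*\qQ$ exactly when it is real. Such matrices form the space $\Pi\,\R^{m\times n}\,\Pi'$. Hence
\begin{equation}\label{hformula}
h(\qC)=\tfrac12\big\|\re\big((\Pi\qC)\,\qZ^\dagger\,(\qC\Pi')\big)\big\|^2 .
\end{equation}

The maps $\qC\mapsto\Pi\qC$ and $\qC\mapsto\qC\Pi'$ are orthogonal projectors on $\K$. Their product is zero, since $\Pi\qC\Pi'=\Pi\qP\qC\qQ\Pi'=0$. Define the self-adjoint operator $\Gamma\qC=\Pi\qC-\qC\Pi'$. The map $e^{\tau\Gamma}$ multiplies the two outer factors in \eqref{hformula} by $e^\tau$ and $e^{-\tau}$, so it preserves $h$. Thus $\langle\nabla h(\qC),\Gamma\qC\rangle=0$ for all $\qC\in\K$. Taking the gradient at $\qW$ gives
\[
\nabla^2h(\qW)\,\Gamma\qW=-\Gamma\nabla h(\qW)=-\tfrac12\Gamma\qW .
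\]
Euler's identity gives $4h(\qW)=\|\qW\|^2/2>0$. By \eqref{hformula}, $\Pi\qW\ne0$, and so $\Gamma\qW\neq0$.
\end{proof}

Near $\qZ$ we use the coordinates $\xi=(\qC,\qT)\in\K\times\mathcal S$ defined by $\qX=\qZ+\qC+\phi(\qC)+\qT$. When $\qT=0$, we have $\nabla f(\qX)=\nabla g(\qC)$. One step of the algorithm is therefore an analytic map $\Phi(\qC,\qT)=(\qC_+,\qT_+)$ of the form
\begin{equation}\label{normal}
\begin{aligned}
\qC_+&=\qC-\nabla g(\qC)+L_1(\xi)\qT,\\
\qT_+&=(I-\Lambda)\qT+\psi(\qC)+L_2(\xi)\qT .
\end{aligned}
\end{equation}
Here $\psi(\qC)=\phi(\qC)-\phi(\qC-\nabla g(\qC))=O(\|\qC\|^4)$. The linear operators $L_i(\xi)$ depend analytically on $\xi$ and vanish at $\xi=0$. For large $k$, let $\xi_k=(\qC_k,\qT_k)$ be the coordinates of $\qX_k$.

\begin{lemma}\label{dichotomy}
Either $\qX_k$ converges linearly, or
\begin{equation}\label{slow}
\sqrt k\,(\qX_k-\qZ)\to\qW\ne0,\qquad \qW\in\K,\qquad \nabla h(\qW)=\qW/2,\qquad \qT_k=O(k^{-2}).
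\end{equation}
\end{lemma}

\begin{proof}
For large $k$, \eqref{normal} gives
\begin{equation}\label{fast}
\|\qT_{k+1}\|\le\theta\|\qT_k\|+O(\|\qC_k\|^4).
\end{equation}
If $\|\qC_k\|\le\|\qT_k\|$ for all large $k$, this proves linear convergence.

Otherwise $\|\qT_k\|<\|\qC_k\|$ for arbitrarily large $k$. For such $k$ we have $\qC_{k+1}=\qC_k+O(\|\qC_k\|^2)$, so \eqref{fast} gives $\|\qT_{k+1}\|<\|\qC_{k+1}\|$. The inequality therefore persists, and $\|\qC_{k+1}\|/\|\qC_k\|\to1$. The ratio $q_k=\|\qT_k\|/\|\qC_k\|^4$ satisfies $q_{k+1}\le(\theta+o(1))q_k+O(1)$, so it is bounded. Consequently
\[
\qC_{k+1}=\qC_k-\nabla h(\qC_k)+O(\|\qC_k\|^4).
\]
In particular $\|\qC_{k+1}\|^{-2}\le\|\qC_k\|^{-2}+O(1)$, so $w_k=\sqrt k\,\qC_k$ stays away from zero. It is bounded by Theorem \ref{main}(3). It satisfies the recursion in Lemma \ref{loj} with $G(w)=h(w)-\frac14\|w\|^2$. Hence it converges to a nonzero critical point $\qW$ of $G$. Finally, $\qT_k=O(k^{-2})$ and $\qX_k-\qZ=\qC_k+O(k^{-1})$.
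\end{proof}

Assume now that \eqref{slow} holds. Let $-\lambda$ be the least eigenvalue of $H=\nabla^2h(\qW)$. Lemma \ref{quartic} gives $\lambda\ge1/2$. Let $\K_u$ be its eigenspace, and let $\K_0$ be the orthogonal complement of $\K_u$ in $\K$. Define the open cones
\[
\mathcal C_k=\big\{\delta=(\delta^u,\delta^0,\delta^s)\in\K_u\times\K_0\times\mathcal S:\ \|\delta^0\|<\|\delta^u\|,\ \ k\|\delta^s\|<\|\delta^u\|\big\}.
\]

\begin{lemma}\label{cone}
There are $\epsilon>0$ and $K$ such that the following holds for $k\ge K$. The derivative $D\Phi(\xi_k)$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$. Moreover, if $\delta\in\mathcal C_k$ and $\|\delta^u\|\le\epsilon k^{-1/2}$, then $\delta_+=\Phi(\xi_k+\delta)-\xi_{k+1}$ satisfies
\[
\delta_+\in\mathcal C_{k+1},\qquad \|\delta_+^u\|\ge\Big(1+\frac1{4k}\Big)\|\delta^u\| .
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/4]$ so that all eigenvalues of $H$ on $\K_0$ are at least $-\lambda+3\eta$. On the segment from $\xi_k$ to $\xi_k+\delta$, we have $\sqrt k\,\qC=\qW+O(\epsilon)+o(1)$ and $\qT=O(k^{-3/2})$. The constants are independent of $\epsilon\le1$. By \eqref{normal}, on this segment
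\[
D\Phi=\begin{pmatrix}I-k^{-1}\big(H+O(\epsilon)+o(1)\big)&O(k^{-1/2})\\ O(k^{-3/2})&J_s\end{pmatrix},
\]
where $J_s$ has operator norm at most $\theta$. Let $J$ be either $D\Phi(\xi_k)$ or the average of $D\Phi$ over the segment. Then $J$ has the same form. For small $\epsilon$, large $k$ and every $v\in\mathcal C_k$, it follows that
\[
\|(Jv)^u\|\ge\Big(1+\frac{\lambda-\eta}k\Big)\|v^u\|,\qquad
\|(Jv)^0\|\le\Big(1+\frac{\lambda-2\eta}k\Big)\|v^u\|,
\]
and $(k+1)\|(Jv)^s\|\le(\theta+o(1))\|v^u\|<\|v^u\|$. Both assertions follow, since $\lambda-\eta\ge1/4$ and $\delta_+=J\delta$ for the averaged $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(4)]
Restrict $\qA$ to the Borel set of full measure given by Lemma \ref{generic}. On this set each $\qX_k$ is continuous in $\qA$, and so is $\qX_\infty$, by part (3).

Suppose that, on a set of positive measure, the limit has rank $r$ and convergence is not linear. By Lemma \ref{dichotomy} and Egorov's theorem, there is a subset $\mathcal B$ of positive measure on which
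\begin{equation}\label{uniform}
\sqrt k\,\big(\qX_k(\qA)-\qX_\infty(\qA)\big)\to\qW(\qA)\ne0\qquad\text{uniformly.}
\end{equation}
In particular, $\qW$ is continuous on $\mathcal B$. Fix a Lebesgue density point $\qA\in\mathcal B$, and use the coordinates, cones and constants $\epsilon,K$ of its sequence. For a nearby input $\qA'$ with iterates $\qX_k'$, put $\delta_k=\xi_k'-\xi_k$.

First, we find points of $\mathcal B$ that enter the cones. By Lemma \ref{generic}, the derivative of $\qA'\mapsto\qX'_{K+1}$ at $\qA$ has range $\pi_2(\mathcal T(\qY_K))$. This space contains the range of the derivative of $\pi_2\pi_1$ at $\qX_K$. By Lemma \ref{cone}, the derivative of $\qA'\mapsto\xi'_{K+1}$ therefore maps some direction into the open set $\mathcal C_{K+1}$. So $\delta_{K+1}\in\mathcal C_{K+1}$ for all $\qA'$ near $\qA$ in some open cone with vertex $\qA$. Since $\qA$ is a density point, we may let $\qA'\to\qA$ through points of $\mathcal B$ in this cone.

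Second, we follow such a point until it separates from the fixed sequence. By Lemma \ref{cone}, $\delta_k$ stays in $\mathcal C_k$ and $\|\delta_k^u\|$ increases as long as $\|\delta_k^u\|\le\epsilon k^{-1/2}$. Hence there is a first $l>K$ with $\|\delta_l^u\|>\epsilon l^{-1/2}$. By continuity, $l\to\infty$ as $\qA'\to\qA$. Put $j=\lfloor l/2\rfloor$. Since $\sum_{k=j}^{l-1}1/k\ge1/2$, we have $\|\delta_l^u\|\ge\frac98\|\delta_j^u\|$ once $j>K$. Thus
\begin{equation}\label{separate}
\|\delta_l^u-\delta_j^u\|>\frac{\epsilon}{9\sqrt l}.
\end{equation}
On the other hand, \eqref{uniform} and the continuity of $\qW$ give
\[
\qX_k'-\qX_k=\qX_\infty'-\qX_\infty+o(l^{-1/2})\qquad\text{for }k=j\text{ and }k=l .
\]
The vector $\delta_k^u$ is the orthogonal projection of $\qX_k'-\qX_k$ onto $\K_u$. Therefore $\delta_l^u-\delta_j^u=o(l^{-1/2})$, which contradicts \eqref{separate}.

It remains to treat $r=1$ with $\qX_\infty=0$. Summing \eqref{telescope} from $k$ onward and using $\rank(R_k)\le4$, we get $\|\qY_k\|\le\|R_k\|_*\le2\rho_k$. Hence
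\[
\|\qX_{k+1}\|^2=\|\qY_k\|^2-\rho_k^2\le\tfrac34\|\qX_k\|^2,
\]
and convergence is linear.
\end{proof}

\section{Sharpness Examples}\label{sec:ex}

The following family can be analyzed exactly. It shows that parts (2) and (3) are optimal up to absolute constants, for all $m,n>r$.

\begin{proposition}\label{sharp}
Let $t>0$ and $t^2\le s\le1/(4r)$. Let
\[
\qA=\begin{pmatrix}\qi&t\qk\\ t\qj&0\end{pmatrix}\oplus s\,\qi\,I_{r-1},
\]
padded with zeros to size $m\times n$. For all large $k$,
\[
\|\qX_k-\qX_\infty\|\ge\frac{\|\qA\|}{2\sqrt k},\qquad \|\re(\qY_k)\|\ge\frac{\|\qA\|}{4k}.
\]
Moreover, $\|\qX_\infty-\pi(\qA)\|\ge\frac13\sqrt\kappa\,d$, and $\kappa\ge1/s$ if $r\ge2$. If $r\ge2$ and $s=t^2$, then also $\|\qX_\infty-\pi(\qA)\|\ge\frac12\sqrt{\|\qA\|\,d}$.
\end{proposition}

\begin{proof}
First consider the rank-one iteration on the leading block. We have
\[
\diag(\qi,\qj)\begin{pmatrix}x&y\\y&z\end{pmatrix}\diag(1,\qj)=\begin{pmatrix}x\qi&y\qk\\y\qj&-z\end{pmatrix}.
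\]
So each step truncates the real symmetric matrix and then resets $z$ to zero. Let $x,y>0$ and $z=0$. The larger eigenvalue $\mu$ has eigenvector $(1,\tau)^T$ with $\tau=y/\mu\in(0,1)$, and $x=\mu(1-\tau^2)$. The other eigenvalue is $-y^2/\mu$. One step gives
\[
x_+=\frac{\mu}{1+\tau^2}\ge x,\qquad y_+=\tau x_+,\qquad
\Big(\frac{x_+}{y_+}\Big)^2=\Big(\frac xy\Big)^2+2-\tau^2,
\]
and deletes the entry $x_+\tau^2$. Starting from $(x,y)=(1,t)$, we obtain
\[
y_k^2\ge\frac1{t^{-2}+2k},\qquad \rho_k\ge\frac1{t^{-2}+2k+2}.
\]
The limiting block has rank at most one, so $y_\infty=0$.

The smaller singular value of the block is nonincreasing by \eqref{basic} and \eqref{descent}, and it starts below $t^2\le s$. So the rank-$r$ iteration on $\qA$ acts on the block as above and leaves the other entries unchanged. The two rate bounds follow from $\|\qX_k-\qX_\infty\|^2\ge2y_k^2$ and $\|\qA\|^2\le2$. We also have $\|\qX_\infty-\qA\|\ge\sqrt2\,t$.

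If $r=1$, deleting the entry $t\qj$ shows that $d\le t$. Hence $\|\qX_\infty-\pi(\qA)\|\ge(\sqrt2-1)d$, while $\kappa=1$.

If $r\ge2$, replace the leading $3\times3$ block of $\qA$ by
\[
\diag(\qi,\qj,\qi)\begin{pmatrix}1&t&0\\t&0&t\sqrt s\\0&-t\sqrt s&s\end{pmatrix}\diag(1,\qj,1).
\]
This block is pure, and its middle factor is singular. So the new matrix is feasible and $d\le t\sqrt{2s}$. It follows that $\|\qX_\infty-\pi(\qA)\|\ge\sqrt2\,t(1-\sqrt s)\ge t/\sqrt2$. Since $\sigma_r(\qA)=s$, we have $1/s\le\kappa\le\sqrt2/s$, and thus $\sqrt\kappa\,d\le2t$. For $s=t^2$ we also have $\sqrt{\|\qA\|d}\le\sqrt2\,t$.
\end{proof}

For fixed $s$, these matrices tend to a point of $\M_r\cap\M_*$ as $t\to0$. The conclusions of \cite[Theorem 3.1]{SDN} fail at that point. So the regularity required by that theorem does not hold at every intersection point, contrary to \cite[Theorem 2.13]{SDN}. Our proofs do not use either statement.

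The strict inequality in \eqref{test} cannot be relaxed. Take $r=1$, ${\bf u}=\frac12(1,\qi,\qj,\qk)^T$ and $\qA={\bf u}{\bf u}^*-\frac14I_4$. Then $\pi_1(\qA)=\frac34{\bf u}{\bf u}^*$, and both sides of \eqref{test} equal $3/4$. However, $\qX_k=(3/4)^k\qA\to0$.

\section{Conclusion}\label{sec:con}

Alternating projections for low rank pure quaternion approximation have worst-case rate of exact order $k^{-1/2}$ and worst-case approximation factor of exact order $\sqrt\kappa$. The bounds hold from every input, with absolute constants. For $4r\le\min\{m,n\}$, slow convergence to a rank-$r$ limit occurs only on a null set. We have not determined whether, for $r\ge2$, the limit can have rank below $r$ on a set of positive measure. For inputs with such a limit, parts (1)--(3) of Theorem \ref{main} apply, but linear convergence is not claimed.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{generic}}:
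Let $\chi$ be either of the following polynomial maps on a real vector space:
\[
\chi(\qA)=\qA\ \text{ on }\M_*,\qquad
\chi(\qF_1,\qF_2)=\pi_2(\qF_1\qF_2^*)\ \text{ on }\mathbb H^{m\times r}\times\mathbb H^{n\times r}.
\]

First, we show that the closed semialgebraic set $\mathcal D=\{p:\chi(p)\notin\mathcal G\}$ has codimension at least two. If $\sigma_r(\chi(p))=0$, then the first two diagonal $r\times r$ blocks of $\chi(p)$ are singular. These are two polynomial conditions on disjoint sets of variables. Each is nontrivial, because the block can equal $\qi I_r$. So this part of $\mathcal D$ has codimension at least two.

Partition the rest of $\mathcal D$ according to the index set $\{i:\sigma_i=\sigma_r\}$. Suppose that one piece has codimension at most one. It then contains a smooth hypersurface. Take a point $p$ of the hypersurface, and put $\qX=\chi(p)$. Let the columns of $\qB$ be an orthonormal basis of the $\sigma_r^2$-eigenspace of $\qX\qX^*$; there are at least two columns. Consider the real linear map
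\[
\dot p\mapsto\qB^*(\dot\qX\qX^*+\qX\dot\qX^*)\qB,\qquad \dot\qX=D\chi(p)\dot p .
\]
Along the hypersurface the eigenvalue has constant multiplicity. Differentiating the eigenvalue equation shows that tangent vectors are mapped into $\R I$. So the whole image lies in the real span of $I$ and one Hermitian matrix. After a unitary change of $\qB$, all matrices in the image are diagonal.

For both choices of $\chi$ we can realize $\dot\qX=M\qX$ with any real symmetric $M$. Its image is $2\sigma_r^2\qB^*M\qB$. Hence two columns ${\bf x},{\bf y}$ of $\qB$ satisfy ${\bf x}^*M{\bf y}=0$ for all such $M$. This means that ${\bf x}_i^*{\bf y}_j+{\bf x}_j^*{\bf y}_i=0$ for all $i,j$. Choose $i$ with ${\bf x}_i\ne0$. Taking $j=i$ gives ${\bf y}_i=0$, and then ${\bf y}_j=0$ for every $j$. This is a contradiction. Thus $\mathcal D$ has codimension at least two, and its complement is connected and has full measure.

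Second, we find one point where the analytic map $\pi_1\chi$ is a submersion to $\M_r$. Let ${\bf u}=\frac12(1,\qi,\qj,\qk)^T$. Let $\qU$ and $\qV$ be the $4r\times r$ matrix $\diag({\bf u},\dots,{\bf u})$, padded with zeros to $m$ and $n$ rows. Put $\qY=\qU\qV^*$ and $\qX=\pi_2(\qY)$. Then $\re(\qY)=\frac14I_{4r}\oplus0$. So $\qX$ has $r$ singular values $3/4$ and $3r$ singular values $1/4$, and $\pi_1(\qX)=\frac34\qY$.

A real matrix $E$ in $\mathcal T=\mathcal T(\qY)$ satisfies
\[
\|E\|^2\le\|\qU^*E\|^2+\|E\qV\|^2\le\tfrac12\|E\|^2,
\]
so it is zero. Hence $\langle\qE,\pi_2(\qE)\rangle>0$ for every nonzero $\qE\in\mathcal T$. The kernel of $D\pi_1(\qX)$ is $\mathcal T^\perp$, so $D\pi_1(\qX)\circ\pi_2$ maps $\mathcal T$ bijectively onto itself. At $p=\qX$, respectively $p=(\qU,\qV)$, the range of $D\chi(p)$ contains $\pi_2(\mathcal T)$. Thus $\pi_1\chi$ is a submersion at $p$. By analyticity and connectedness, it is a submersion almost everywhere.

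The first choice of $\chi$ proves the lemma for $k=0$. For the second choice, note that $(\qF_1,\qF_2)\mapsto\qF_1\qF_2^*$ is a submersion from the pairs of full column rank onto $\M_r$. So there is a null set $\mathcal N\subset\M_r$ outside which $\pi_2$ takes values in $\mathcal G$ and $\pi_1\pi_2$ is a local diffeomorphism of $\M_r$. The preimage of a null set under a submersion is null. If the lemma holds for $k$, then $\pi_1(\pi_2\pi_1)^k(\qA)\notin\mathcal N$ for almost every $\qA$, and so it holds for $k+1$. \qed

\vspace{3mm}
\noindent{\bf Proof of Lemma \ref{loj}}:
Put $\gamma_k=\|\nabla G(w_k)\|+k^{-1/4}$ and $b_k=G(w_k)+k^{-1/2}$. Taylor's formula gives
\[
G(w_{k+1})\le G(w_k)-\frac1{2k}\|\nabla G(w_k)\|^2+O(k^{-2}).
\]
Hence $b_k-b_{k+1}\ge\gamma_k^2/(8k)$ for large $k$. So $b_k$ eventually decreases strictly to a limit $b$, and $G=b$ on the compact set of cluster points of $w_k$.

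By the \L ojasiewicz gradient inequality (see \cite{AMA}) and compactness, there are $\vartheta\in[1/2,1)$ and $M\ge1$ such that $|G-b|^\vartheta\le M\|\nabla G\|$ near this set. Thus $(b_k-b)^\vartheta\le M\gamma_k$ for large $k$. Concavity gives
\[
(b_k-b)^{1-\vartheta}-(b_{k+1}-b)^{1-\vartheta}\ge\frac{1-\vartheta}{8M}\cdot\frac{\gamma_k}k .
\]
Therefore $\sum_k\gamma_k/k<\infty$. Since $\|w_{k+1}-w_k\|=O(\gamma_k/k)$, the sequence converges. Since $\liminf\gamma_k=0$, its limit is a critical point. \qed

\end{document}
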